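# Approximating Maximum Weight Matching with Bounded Lookahead

Claude

*Autonomous unpublished manuscript*

***Abstract*—The greedy matching algorithm considers the edges from heaviest to lightest, accepts or rejects each one for good, and obtains half of the optimum weight. The scaling algorithm of Duan and Pettie also commits to edges in this order, but it first inspects somewhat lighter edges, and it obtains a $1-\epsilon$ fraction. We ask how far down one has to look. An algorithm has *lookahead* $L\ge 1$ if it decides on an edge of weight $w$ while seeing, among the later edges, only those heavier than $w/L$.**

**We prove that the best deterministic approximation ratio is exactly $L/(L+1)$, for every real $L\ge1$. The same ratio is optimal for bipartite graphs, general graphs, the intersection of two matroids, and matroid parity in arbitrary matroids. Randomized algorithms cannot exceed $(L+1)/(L+2)$. These statements place no limit on computation, but for graphs with sorted edges the ratio $L/(L+1)-\epsilon$ is achievable in linear time for fixed $\epsilon$. The situation changes abruptly when edges have $k\ge3$ ends. For $k$-dimensional matching and the intersection of $k$ matroids, the lookahead needed for ratio $1-\epsilon$ is $k^{\Theta(1/\epsilon)}$ when $\epsilon\le 1/12$, with or without randomization.**

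***Keywords*—matching, matroid parity, greedy algorithm, lookahead, approximation**

## I. Introduction

The simplest way to build a heavy matching is to sort the edges by weight and take each one that fits. This procedure never revises a decision, and no decision depends on a lighter edge. It is optimal in a matroid [10], and in a graph it can lose half of the optimum weight. An exact algorithm for maximum weight matching (MWM) [9] lies at the other extreme, since an arbitrarily light edge may determine whether the heaviest edge is used.

The first near-linear time approximation scheme for MWM, due to Duan and Pettie [6], lies in between. At scale $N_i$ it rounds every weight below $N_i/x$ to zero, finds a matching, and permanently accepts or rejects all remaining edges heavier than $N_i/2$. Nothing but these decisions is passed to the next scale. For ratio $1-\epsilon$ and maximum weight $N$, their analysis takes $x=\Theta(\epsilon^{-2}\log^2 N)$. Thus the algorithm is a greedy algorithm that may look a factor $x$ down the list of weights. In this paper we determine what any such allowance is worth. To our knowledge the question has not been posed before.

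*Greedy Algorithms:* Jenkyns [14] and Korte and Hausmann [17] analyzed the greedy algorithm on general independence systems. Their bound is $1/k$ for $k$-dimensional matching, the intersection of $k$ matroids, and matroid $k$-parity. Borodin, Nielsen, and Rackoff [3] formalized irrevocable decisions in a sorted order as *priority algorithms*. With no lookahead, our model contains online matching under edge arrivals, where Gamlath et al. [11] showed that even randomization cannot beat $1/2$. Bérczi et al. [1] interpolate between $1/2$ and $1$ in a different way, by assuming that distinct weights are far apart. We assume nothing about the weights.

*Windows of Weights:* Duan and Pettie's later $O(m\epsilon^{-1}\log\epsilon^{-1})$-time algorithm [7] abandons the scheme above and carries dual variables between scales. Another line of work solves windows of weights separately and merges the solutions. Gupta and Peng [12] used windows of ratio $\epsilon^{-O(1/\epsilon)}$ separated by gaps, and Dudeja and Grilnberger [8] extended this to matroid intersection and matroid parity. For graphs, Bernstein et al. [2] reduced the ratio to $\mathrm{poly}(1/\epsilon)$ by letting the windows overlap.

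The closest result to ours is due to Chen [5]. He proved that near-optimal matchings of overlapping windows of ratio $O(1/\epsilon)$ together contain a $(1-\epsilon)$-MWM of a graph, and that this order of magnitude is needed for such a composition. His matching is assembled from the light windows upward, so it does not commit to heavy edges first. Still, his result makes the order $1/\epsilon$ the expected answer for graphs. It gives neither the exact trade-off nor a bound for matroids.

*New Results:* Our main result is that the optimal ratio of a deterministic algorithm with lookahead $L\ge1$ is exactly

$$\frac{L}{L+1}.$$

The case $L=1$ is the classical bound for the greedy algorithm. The ratio is achieved for matroid parity in an arbitrary matroid (Theorem 1), and it cannot be improved even on paths with three edges (Theorem 3). Randomization is worth at most one extra unit of lookahead (Theorem 4). With three or more ends per edge the required lookahead becomes exponential in $1/\epsilon$ (Theorems 5 and 6). The table gives the least lookahead that permits ratio $1-\epsilon$, for $0<\epsilon\le1/12$.

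| Problem | Deterministic | Randomized |
|---|---|---|
| One matroid [10] | $1$ | $1$ |
| Matching, two matroids, matroid parity | exactly $1/\epsilon-1$ | between $1/\epsilon-2$ and $1/\epsilon-1$ |
| $k$-dimensional matching, $k$ matroids, matroid $k$-parity ($k\ge3$) | $k^{\Theta(1/\epsilon)}$ | $k^{\Theta(1/\epsilon)}$ |

These bounds concern information rather than time. The algorithm of Theorem 1 solves one exact weighted instance per edge. It therefore runs in polynomial time for graphs, two matroids, and linear matroid parity [9], [20], [13], though not for general matroid parity given by an oracle [15]. For graphs with sorted edges we also obtain ratio $L/(L+1)-\epsilon$ in $O(m\epsilon^{-3}\log^3\epsilon^{-1})$ time (Theorem 2). We claim no running time for $k\ge3$.

*Technical Challenges:* The obvious rule is to follow a maximum weight matching of the visible edges, and it is not optimal. For $L\ge2$ and small $\xi>0$, consider the path with weights $\frac1L,\ \frac12+\xi,\ 1,\ \frac12+\xi,\ \frac1L$. The rule rejects the middle edge, and its ratio tends to $L/(L+2)$ as $\xi\to 0$. The remedy is to subtract from every visible edge the weight at which visibility ends. The same discount is implicit in the primal-dual method [9], where the common dual value of the free vertices acts as a price per edge.

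The difficulty lies in the analysis. A permanent decision can break a blossom, so the usual dual variables do not survive it, and in a general matroid there are no alternating paths to cut. We use neither. We follow a single reference solution as the discount falls to zero, and show that it gains on the algorithm at a rate bounded by a matroid rank. To obtain the exact constant we allow the reference solution to contain halves of edges.

*Some Uses of the Bound:* Suppose that edges arrive over time, an edge arriving at time $\tau$ is worth $2^{-\tau}$, and it must be answered before seeing arrivals at time $\tau+d$ or later. This is lookahead $2^d$, so the optimal deterministic competitive ratio is $1/(1+2^{-d})$. Theorem 1 also shows that the output becomes an exact optimum when its own weights are multiplied by $1+1/L$. Thus the algorithm is *certified* in the sense of Makarychev and Makarychev [18].

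*Definitions and Conventions:* We treat all problems in one language. There is a set $E$ of $m$ *edges* with weights $w:E\to\mathbb R_{>0}$. Each edge has $k$ *ends*, and different edges have different ends. Except in Section IV, $k=2$. A matroid with rank function $\rho$ is given on the ends, and we write $\rho(S\mid T)=\rho(S\cup T)-\rho(T)$. Let $\partial X$ be the set of ends of the edges in $X$. We call $X$ a *matching* if $\partial X$ is independent, and we let $\mathrm{OPT}$ be the maximum weight of a matching.

This is the matroid $k$-parity problem. In a graph or hypergraph each end lies at a vertex, and $\rho(S)$ is the number of vertices occupied by $S$. For the intersection of $k$ matroids, one takes their direct sum. An end has the weight of its edge. For a set $S$ of edges or ends, $S^{>t}$ is the set of its members of weight greater than $t$.

The input lists the edges as $e_1,\dots,e_m$, with weights $w_1\ge\dots\ge w_m$. An algorithm with *lookahead* $L$ accepts or rejects them in this order, and the accepted edges must form a matching. When it decides on $e_i$, the *visible* edges are $e_1,\dots,e_i$ and those in $E^{>w_i/L}$. It knows their weights and the matroid on their ends, and nothing about the other edges. It has *ratio* $\alpha$ if on every fixed input its expected weight is at least $\alpha\cdot\mathrm{OPT}$.

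*Overview:* Section II presents and analyzes the algorithm for two ends. Section III gives the lower bounds. Section IV treats three or more ends.

## II. A Greedy Algorithm with a Discount

For $L=1$ the ordinary greedy algorithm has ratio $1/2$. We therefore assume $L>1$ and put $\delta=1/L$.

*Preliminaries:* Fix a set $R$ of edges and a set $T$ of ends disjoint from $\partial R$. We say that $X\subseteq R$ *fits* $T$ if $\rho(\partial X\mid T)=2|X|$. In a graph this means that $X$ is a matching avoiding the vertices occupied by $T$. For a *discount* $s\ge0$, define

$$F(T,s)=\max\{\,w(X)-s|X| \;:\; X\subseteq R \text{ fits } T\,\}.$$

Lemma 1 describes the effect of adding one end to $T$. For graphs it is the familiar exchange along alternating paths. For general matroids we derive it in the appendix from a theorem of Kobayashi, Murota, and Tanaka [16].

**Lemma 1.** *Let $p\notin\partial R$ be an end with $\rho(p\mid T)=1$. Let $a_j$ and $b_j$ be the maximum weights of a $j$-edge subset of $R$ that fits $T$ and $T+p$, respectively, or $-\infty$ if there is none.*

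1) *If $j<l$ then $a_j+b_l\le a_l+b_j$.*
2) *If $j>l+1$ then $a_j+b_l\le a_{l+1}+b_{j-1}$.*

*Proof for graphs:* Let $X$ and $Y$ attain $a_j$ and $b_l$, and let $v$ be the vertex of $p$. Exchanging the $X$- and $Y$-edges on a component of $X\oplus Y$ preserves the total weight and leaves two matchings that fit $T$. Since $Y$ misses $v$, a component containing $v$ is a path that starts at $v$ with an $X$-edge.

If $j<l$, at least $l-j$ components have one more $Y$-edge than $X$-edges, and none of them contains $v$. Exchange $l-j$ of them. If $j>l+1$, at least $j-l$ components have one more $X$-edge than $Y$-edges, and at most one of them contains $v$. Exchange $j-l-1$ that do not. ■

Lemma 2 compares how much two sets of occupied ends profit from a fall in the discount.

**Lemma 2.** *Let $T$ and $A$ be sets of ends disjoint from $\partial R$, and let $s\ge s'\ge 0$. Then*

$$F(T,s')-F(A,s')\;\le\;F(T,s)-F(A,s)+(s-s')\,\rho(A\mid T).$$

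*Proof:* Write $\Delta(T)=F(T,s')-F(T,s)$. We claim that for every $T$ and every end $p\notin\partial R$,

$$\Delta(T)-(s-s')\rho(p\mid T)\;\le\;\Delta(T+p)\;\le\;\Delta(T).\tag{1}$$

Adding ends one at a time then gives

$$\Delta(T)-(s-s')\rho(A\mid T)\le\Delta(T\cup A)\le\Delta(A),$$

which is the lemma.

If $\rho(p\mid T)=0$, the same sets fit $T$ and $T+p$, and (1) is trivial. Assume $\rho(p\mid T)=1$. The second inequality of (1) says that

$$F(T,s)+F(T+p,s')\le F(T,s')+F(T+p,s).$$

Write the left side as $(a_j-sj)+(b_l-s'l)$. If $j\ge l$, use sets of sizes $j$ and $l$ on the right, which gives a surplus of $(s-s')(j-l)$. If $j<l$, use sizes $l$ and $j$ and apply Lemma 1(1).

The first inequality of (1) says that

$$F(T,s')+F(T+p,s)\le F(T,s)+F(T+p,s')+(s-s').$$

Write the left side as $(a_j-s'j)+(b_l-sl)$. If $j\le l+1$, use sizes $j$ and $l$ on the right, which gives a surplus of $(s-s')(l+1-j)$. Otherwise use sizes $l+1$ and $j-1$. The right side is then at least $a_{l+1}+b_{j-1}-sl-s'j$, and Lemma 1(2) applies. ■

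### A. The Algorithm

Start with $M_0=\emptyset$, perform iterations $i=1,\dots,m$, and return $M=M_m$.

Iteration $i$:

1) Set the discount $s_i=\delta w_i$.
2) Among the sets $X\subseteq\{e_i,\dots,e_m\}$ for which $M_{i-1}\cup X$ is a matching, find a set $X_i$ maximizing $w(X)-s_i|X|$.
3) If $e_i\in X_i$, set $M_i=M_{i-1}+e_i$. Otherwise set $M_i=M_{i-1}$.

Edges of weight at most $s_i$ cannot increase the objective, and we omit them in Step 2. The algorithm therefore has lookahead $L$.

### B. The Analysis

For use in Section II-C, we analyze an arbitrary sequence of decisions that produces a matching $M$. Let $M_i=M\cap\{e_1,\dots,e_i\}$, and let $F_i$ be the function $F$ for $R=\{e_{i+1},\dots,e_m\}$. The *error* of the $i$th decision is

$$\eta_i=F_{i-1}(\partial M_{i-1},s_i)-(1-\delta)\,w(M_i\setminus M_{i-1})-F_i(\partial M_i,s_i),$$

and the total error is $\eta=\sum_i\eta_i$. For the algorithm above, $X_i$ attains the first term and $X_i\setminus\{e_i\}$ fits $\partial M_i$. Hence $\eta_i\le0$.

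For a set $B$ of ends, let $Q(B)$ be the set of edges with both ends in $B$.

**Lemma 3.** *For every independent set $B$ of ends,*

$$(1-\delta)\big(w(Q(B))-w(M)\big)\;\le\;\eta+\delta\int_0^\infty\rho\big(\partial M^{>t}\mid B^{>t}\big)\,dt.$$

*Proof:* Let $B_i=B\cap\partial\{e_1,\dots,e_i\}$, and define

$$\Phi_i(s)=(1-\delta)\big(w(Q(B_i))-w(M_i)\big)+F_i(B_i,s)-F_i(\partial M_i,s).$$

Then $\Phi_0$ is identically zero, and $\Phi_m$ is the left side of the lemma. We alternate between deciding an edge and lowering the discount.

Suppose $X\subseteq\{e_{i+1},\dots,e_m\}$ fits $B_i$. Then $X$ also fits $B_{i-1}$. If $e_i\in Q(B)$, then $X+e_i$ fits $B_{i-1}$ as well, because $B_i=B_{i-1}\cup\partial e_i$ is independent. The discounted weight of $e_i$ is $(1-\delta)w_i$, so

$$F_{i-1}(B_{i-1},s_i)\ge(1-\delta)\,w\big(Q(B_i)\setminus Q(B_{i-1})\big)+F_i(B_i,s_i).$$

Together with the definition of $\eta_i$, this gives

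$$\Phi_i(s_i)\le\Phi_{i-1}(s_i)+\eta_i.\tag{2}$$

Put $w_{m+1}=s_{m+1}=0$. Lemma 2, with $T=B_i$ and $A=\partial M_i$, gives

$$\Phi_i(s_{i+1})\le\Phi_i(s_i)+\delta\,(w_i-w_{i+1})\,\rho(\partial M_i\mid B_i).\tag{3}$$

For $w_{i+1}\le t<w_i$ we have $M^{>t}=M_i$ and $B^{>t}=B_i$. Summing (2) and (3) over $i$ proves the lemma. ■

For an arbitrary $B$ the integral may be large. We now choose $B$ so that it is small.

**Lemma 4.** *For every matching $M'$,*

$$w(M'\setminus M)\le(1+\delta)\,w(M\setminus M')+\frac{\eta}{1-\delta}.$$

*Proof:* Choose an independent set $B$ of ends that maximizes

$$\Gamma(B)=w(Q(B))+\delta\cdot w\big(\{e\in M:\partial e\cap B\neq\emptyset\}\big).$$

The function $\Gamma$ is a sum of one term per edge. Deleting an end $q$ from any set lowers $\Gamma$ by at most $w(q)$. For $e\in M$ define

$$J(e)=\int_0^{w(e)}\rho(\partial e\mid B^{>t})\,dt.$$

By submodularity, the integral in Lemma 3 is at most $\sum_{e\in M}J(e)$. We bound $J(e)$ according to the number of ends that $e$ has in $B$.

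*Two ends.* Both ends lie in $B^{>t}$ for all $t<w(e)$, so $J(e)=0$.

*One end.* Let $p$ be the missing end. Adding $p$ to $B$ would raise $\Gamma$ by $w(e)$, so $B+p$ contains a circuit. If this circuit had an end $q$ with $w(q)<w(e)$, then $B+p-q$ would be independent and better than $B$. Hence $B^{>t}$ spans $p$ for all $t<w(e)$. It also contains the other end of $e$, so again $J(e)=0$.

*No ends.* Start from the independent set $\partial e$ and add the ends of $B$ from heaviest to lightest, skipping any end that would create a circuit. Let $D$ be the set of skipped ends. Then $|D|\le2$, and for every $t$,

$$\rho(\partial e\mid B^{>t})=2-|D^{>t}|.$$

Let $\alpha\ge\beta$ be the weights of the members of $D$, padded with zeros if $|D|<2$. Writing $z^+=\max\{z,0\}$, we have

$$J(e)=(w(e)-\alpha)^++(w(e)-\beta)^+.$$

The set $(B\setminus D)\cup\partial e$ is independent, so the maximality of $B$ gives

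$$\alpha+\beta\ge(1+\delta)\,w(e).\tag{4}$$

Since $|D^{>\beta}|\le1$, some end $p$ of $e$ is not spanned by $B^{>\beta}$. Adding $p$ to $B$ would raise $\Gamma$ by $\delta w(e)$, so $B+p$ contains a circuit. This circuit must have an end $q\in B$ with $w(q)\le\beta$. Comparing $B$ with $B+p-q$ gives

$$\beta\ge\delta\,w(e).\tag{5}$$

If $\alpha\ge w(e)$, then $J(e)\le(1-\delta)w(e)$ by (5). Otherwise $J(e)=2w(e)-\alpha-\beta$, and the same bound follows from (4).

Let $U$ be the set of edges of $M$ with no end in $B$. We have shown that $\sum_{e\in M}J(e)\le(1-\delta)w(U)$. Dividing the inequality of Lemma 3 by $1-\delta$ yields

$$w(Q(B))\le w(M)+\delta w(U)+\frac{\eta}{1-\delta}.$$

Therefore

$$\begin{aligned}
w(M')+\delta\,w(M\cap M')&=\Gamma(\partial M')\le\Gamma(B)\\
&=w(Q(B))+\delta\big(w(M)-w(U)\big)\\
&\le(1+\delta)\,w(M)+\frac{\eta}{1-\delta}.
\end{aligned}$$

Subtracting $(1+\delta)w(M\cap M')$ from both sides finishes the proof. ■

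**Theorem 1.** *Let $L>1$. For every matroid parity instance, the algorithm of Section II-A has lookahead $L$ and returns a matching $M$ such that*

$$w(M'\setminus M)\le\big(1+\tfrac1L\big)\,w(M\setminus M')$$

*for every matching $M'$. In particular, $w(M)\ge\frac{L}{L+1}\mathrm{OPT}$.*

*Proof:* Apply Lemma 4 with $\eta\le0$. For the last statement, take $M'$ optimal and add $w(M\cap M')$ to both sides. ■

### C. A Linear Time Implementation for Graphs

We use the algorithm of Duan and Pettie [7], which finds a $(1-\gamma)$-MWM of any graph with $m$ edges in $O(m\gamma^{-1}\log\gamma^{-1})$ time. Arithmetic on weights, including rounding to a power of $1+\epsilon$, is assumed to take constant time.

**Theorem 2.** *Let $L\ge1$ and $0<\epsilon\le1/2$. For graphs whose edges are presented in sorted order, there is a deterministic algorithm with lookahead $L$ and ratio $\frac{L}{L+1}-\epsilon$ that runs in $O(m\epsilon^{-3}\log^3\epsilon^{-1})$ time.*

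*Proof:* It suffices to obtain ratio $\frac L{L+1}-O(\epsilon)$. We may assume $L\le1/\epsilon$, since reducing $L$ to $1/\epsilon$ costs less than $\epsilon$. We may also assume $L\ge(1+\epsilon)^2$, since otherwise the greedy algorithm suffices. Let $K\ge1$ be the largest integer with $(1+\epsilon)^{K+1}\le L$. In this proof we set

$$\delta=(1+\epsilon)^{-K}\le\frac{(1+\epsilon)^2}{L},\qquad \gamma=\frac{\epsilon}{K+1/\epsilon}.$$

Round each weight down to a power of $1+\epsilon$. Let $w'$ be the rounded weights and $\mathrm{OPT}'$ their optimum.

Suppose $e_i,\dots,e_j$ are the edges of rounded weight $W$. On reaching $e_i$, take the undecided edges with $w'>\delta W$ that avoid the vertices of $M_{i-1}$. These edges are visible, because $w_i/L<(1+\epsilon)W/L\le\delta W$. Compute a $(1-\gamma)$-MWM $X$ on them under the weights $w'-\delta W$. Accept exactly those edges among $e_i,\dots,e_j$ that lie in $X$.

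We apply Lemma 4 to $w'$ and $\delta$. The errors $\eta_i,\dots,\eta_j$ telescope, and $X\setminus M_j$ fits $\partial M_j$. Hence

$$\eta_i+\dots+\eta_j\le\gamma\,F_{i-1}(\partial M_{i-1},\delta W)\le\gamma\int_{\delta W}^{W}\nu(t)\,dt,$$

where $\nu(t)$ is the maximum size of a matching among the edges with $w'>t$.

Each $t$ lies in at most $K$ of the intervals $[\delta W,W)$. Moreover $\int_0^\infty\nu(t)\,dt\le2\,\mathrm{OPT}'$, because for every $t$ the greedy matching has at least $\nu(t)/2$ edges with $w'>t$. Thus $\eta\le2K\gamma\,\mathrm{OPT}'$. Since $\delta\le1/(1+K\epsilon)$, we have $K/(1-\delta)\le K+1/\epsilon$, and so $\eta/(1-\delta)\le2\epsilon\,\mathrm{OPT}'$. Lemma 4 now gives

$$w(M)\ge w'(M)\ge\frac{1-2\epsilon}{(1+\delta)(1+\epsilon)}\,\mathrm{OPT}\ge\Big(\frac L{L+1}-O(\epsilon)\Big)\mathrm{OPT}.$$

Each edge takes part in at most $K=O(\epsilon^{-1}\log\epsilon^{-1})$ calls, and $\gamma^{-1}=O(\epsilon^{-2}\log\epsilon^{-1})$. The time bound follows. ■

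## III. Lower Bounds for Matching

Both constructions are bipartite graphs, so the bounds also hold for two matroids and for matroid parity. The deterministic bound needs only a short path. A similar path appears in Chen's lower bound for composing windows [5, Lemma 2.6].

**Theorem 3.** *For $L\ge1$, no deterministic algorithm with lookahead $L$ has ratio greater than $\frac L{L+1}$, even on paths with at most three edges.*

*Proof:* Present the edges $(a,b)$ and $(b,c)$, both of weight $1$. If the algorithm accepts neither, its ratio is $0$. Otherwise suppose, by symmetry, that it accepts $(a,b)$. Append an edge $(a,d)$ of weight $1/L$. This edge is invisible during the first two decisions, so they do not change. The algorithm obtains weight $1$, whereas $\mathrm{OPT}=1+1/L$. ■

A randomized algorithm escapes this trap half of the time. To defeat it we offer many indistinguishable choices, nearly all of them wrong, and repeat the construction at every scale.

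**Theorem 4.** *For $L\ge1$, no randomized algorithm with lookahead $L$ has ratio greater than $\frac{L+1}{L+2}$, even on bipartite graphs.*

*Proof:* An algorithm with lookahead $L$ also has every larger lookahead, so by continuity we may assume that $L$ is rational. Fix $h$, and choose $n$ so that $n_j=nL^j$ is an integer for $0\le j\le h+1$.

Take disjoint vertex sets $C_0,V_0,\dots,V_h$ with $|C_0|=n_0$ and $|V_j|=n_j+n_{j+1}$. For each $j\le h$, independently choose a uniformly random subset $C_{j+1}\subseteq V_j$ of size $n_{j+1}$. *Level* $j$ consists of all edges between $C_j$ and $V_j$, each of weight $L^{-j}$. List the levels $0,\dots,h$ in order, each in lexicographic order of its endpoints. The graph is bipartite. Matching each $C_j$ to $V_j\setminus C_{j+1}$ shows that $\mathrm{OPT}\ge(h+1)n$.

Let $y_jn_j$ be the expected number of accepted edges at level $j$, so $y_j\le1$. Level $j+1$ is invisible while level $j$ is decided. The decisions at level $j$ are therefore independent of $C_{j+1}$, and each accepted edge occupies a vertex of $C_{j+1}$ with probability $n_{j+1}/(n_j+n_{j+1})$. Every edge at level $j+1$ needs its own unoccupied vertex of $C_{j+1}$. Hence, for $0\le j<h$,

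$$y_{j+1}n_{j+1}+y_jn_j\,\frac{n_{j+1}}{n_j+n_{j+1}}\le n_{j+1},\qquad\text{that is,}\qquad y_{j+1}+\frac{y_j}{L+1}\le1.$$

Add these inequalities to $y_0\le1$ and $y_h/(L+1)\le1$. The result is $\frac{L+2}{L+1}\sum_jy_j\le h+2$.

The expected weight of the algorithm is $n\sum_jy_j$. So on some graph in the distribution its ratio is at most $\frac{L+1}{L+2}\cdot\frac{h+2}{h+1}$. Let $h\to\infty$. ■

## IV. Edges with Three or More Ends

With two ends, a wrong decision propagates along a path, and only the two extremities of that path are out of sight. With three ends it propagates through a tree, and the invisible leaves can together weigh as much as the root.

**Theorem 5.** *Let $k\ge3$, $L\ge1$, and $h=\lceil\log_{k-1}L\rceil$. No algorithm with lookahead $L$, deterministic or randomized, has ratio greater than $1-\frac1{2h+4}$ for $k$-dimensional matching.*

*Proof:* Take the complete $(k-1)$-ary tree with levels $0,\dots,h+1$. Attach dangling links to the root and the leaves so that every node has $k$ links, and color the links properly with $k$ colors. Regard the links as vertices and the nodes as hyperedges. This is an instance of $k$-dimensional matching whose matchings are the sets of pairwise nonadjacent nodes.

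Give the root weight $1/2$, give each node at level $j\ge1$ weight $(k-1)^{-j}$, and list the nodes level by level. For $d\in\{h,h+1\}$, let $I_d$ be the instance consisting of levels $0,\dots,d$. Nodes at level $h+1$ have weight at most $1/(2L)$. The decision on the root therefore has the same distribution in $I_h$ and $I_{h+1}$.

A uniformly random path from the root to a leaf contains each non-root node with probability equal to its weight. It follows that the best matching within $c$ consecutive non-root levels has weight $\lceil c/2\rceil$, which is attained by alternate levels. So in $I_d$ the best matching with the root has weight $\frac12+\lceil\frac{d-1}2\rceil$, and the best matching without it has weight $\lceil\frac d2\rceil$.

Thus $\mathrm{OPT}=(d+1)/2$. Rejecting the root loses $1/2$ when $d$ is even, and accepting it loses $1/2$ when $d$ is odd. On one of the two instances the algorithm errs with probability at least $1/2$. Its ratio there is at most $1-\frac1{2d+2}\le1-\frac1{2h+4}$. ■

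For the upper bound we cut the list of weights into blocks, in the spirit of Gupta and Peng [12]. Two changes are needed. The cuts must be chosen deterministically from visible edges, and a discount replaces the gaps between blocks, which saves a factor $\log\epsilon^{-1}$ in the exponent.

We use the following standard consequence of matroid augmentation.

**Property 1.** Let $A\cup X$ and $A\cup Y$ be matchings, with $X$ and $Y$ disjoint from $A$. Then there is a set $Y'\subseteq Y\setminus X$ such that $|Y\setminus Y'|\le k|X|$ and $A\cup X\cup Y'$ is a matching.

To see this, extend $\partial(A\cup X)$ to a larger independent set by adding at least $|\partial Y|-k|X|$ ends of $Y$. Let $Y'$ consist of the edges all of whose ends were added.

Define

$$H(s)=\max_X\big(w(X)-s|X|\big),\qquad \lambda(\theta)=\max_{Y\subseteq E^{>\theta}}\ \sum_{f\in Y}\min\{w(f),k\theta\},$$

where $X$ and $Y$ range over matchings. The quantity $\lambda(\theta)$ will bound the cost of a cut at $\theta$, and it depends only on $E^{>\theta}$.

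**Lemma 5.** *For every $\theta>0$, $\lambda(\theta)\le2\big(H(\theta/2)-H(k^2\theta)\big)$.*

*Proof:* Let $X$ attain $H(k^2\theta)$ and let $Y$ attain $\lambda(\theta)$. Obtain $Y'$ from Property 1 with $A=\emptyset$. Every $f\in Y'$ satisfies $w(f)-\theta/2\ge\frac12\min\{w(f),k\theta\}$. The edges of $Y\setminus Y'$ contribute at most $k^2\theta|X|$ to $\lambda(\theta)$. Evaluating $X\cup Y'$ at discount $\theta/2$ gives

$$\begin{aligned}
H(\theta/2)&\ge H(k^2\theta)+\big(k^2-\tfrac12\big)\theta|X|+\tfrac12\big(\lambda(\theta)-k^2\theta|X|\big)\\
&\ge H(k^2\theta)+\tfrac12\lambda(\theta).\qquad\blacksquare
\end{aligned}$$

**Theorem 6.** *For integers $k\ge3$ and $h\ge1$, there is a deterministic algorithm for matroid $k$-parity with lookahead $(2k^2)^{2h}$ and ratio $1-2/h$. Consequently, for $k\ge 3$ and $0<\epsilon\le1/12$, the least lookahead permitting ratio $1-\epsilon$ is $k^{\Theta(1/\epsilon)}$. This holds for $k$-dimensional matching, the intersection of $k$ matroids, and matroid $k$-parity, with or without randomization.*

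*Proof:* Let $t_j=w_1(2k^2)^{-j}$. Since $t_j/2=k^2t_{j+1}$, the bounds of Lemma 5 telescope, and $\sum_{j\ge1}\lambda(t_j)\le2H(0)=2\,\mathrm{OPT}$. For $i\ge1$, let $\theta_i$ minimize $\lambda$ among $t_{(i-1)h+1},\dots,t_{ih}$, and put $\theta_0=\infty$. Then

$$\sum_{i\ge1}\lambda(\theta_i)\le\frac2h\,\mathrm{OPT}.\tag{6}$$

Block $E_i$ consists of the edges with weight in $(\theta_i,\theta_{i-1}]$. Let $A_i$ be the set of edges accepted before this block. The algorithm accepts a set $X_i\subseteq E_i$ that maximizes $w(X)-k\theta_i|X|$ subject to $A_i\cup X$ being a matching.

Any edge of weight at most $\theta_{i-1}$ has weight at most $t_{(i-2)h}$. When such an edge is decided, all of $E^{>t_{ih}}$ is visible, and this determines $\theta_i$ and $E_i$. So the algorithm has the stated lookahead.

Let $Y_1$ be an optimal matching. We maintain a set $Y_i$ of edges in blocks $i$ and later such that $A_i\cup Y_i$ is a matching. The edges of $Y_i\cap E_i$ heavier than $k\theta_i$ form a candidate for $X_i$, so

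$$w(X_i)-k\theta_i|X_i|\ge\sum_{f\in Y_i\cap E_i}(w(f)-k\theta_i)^+\ge w(Y_i\cap E_i)-\lambda(\theta_i).$$

By Property 1 we obtain $Y_{i+1}$ from $Y_i\setminus E_i$ by deleting at most $k|X_i|$ edges, each of weight at most $\theta_i$. Therefore

$$w(X_i)+w(Y_{i+1})\ge w(Y_i)-\lambda(\theta_i).$$

Summing over $i$ and using (6) gives ratio $1-2/h$.

Thus lookahead $(2k^2)^{2\lceil2/\epsilon\rceil}$ suffices for ratio $1-\epsilon$. Conversely, by Theorem 5, ratio $1-\epsilon$ requires $\lceil\log_{k-1}L\rceil\ge\frac1{2\epsilon}-2$. For $\epsilon\le1/12$ this implies $L>(k-1)^{1/(4\epsilon)}$. ■

## V. Conclusion

We determined the value of looking ahead in a greedy matching algorithm. With two ends per edge the optimal deterministic ratio is $L/(L+1)$, and neither odd cycles nor matroid constraints lower it. With three or more ends the loss decreases only like $1/\log L$.

Two questions remain. The optimal randomized ratio lies between $L/(L+1)$ and $(L+1)/(L+2)$. It equals the lower value at $L=1$ [11], and we do not know it for any $L>1$. For $k\ge3$, the constant in the exponent of $k^{\Theta(1/\epsilon)}$ is also open.

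## Appendix

We prove Lemma 1 for an arbitrary matroid.

For integer vectors $x$ and $y$, an *$(x,y)$-increment* is a vector $\sigma$ equal to plus or minus a unit vector such that $x+\sigma$ lies in the box spanned by $x$ and $y$. Consider a function $f:\mathbb Z^n\to\mathbb R\cup\{-\infty\}$ whose domain $\{x:f(x)>-\infty\}$ is finite and nonempty. It is *jump M-concave* if, for all $x,y$ in its domain and every $(x,y)$-increment $\sigma$, there is an $(x+\sigma,y)$-increment $\tau$ with

$$f(x)+f(y)\le f(x+\sigma+\tau)+f(y-\sigma-\tau).\tag{7}$$

It is immediate that this property is preserved by negating a coordinate, and by fixing a coordinate to zero as long as the domain stays nonempty. We need one further operation.

**Aggregation Theorem** ([16, Lemma 10 and Theorem 11]; see also [19, Lemma 4.4]). *If $f(x,u,v)$ is jump M-concave, where $u$ and $v$ are single coordinates, then so is $g(x,z)=\max\{f(x,u,v):u+v=z\}$.*

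The cited statements are for convex functions, and we apply them to $-f$.

*Proof of Lemma 1:* Contract $T$ and restrict the matroid to $\partial R+p$. Let $r$ be the rank of the result. For each independent set $I$, with characteristic vector $\chi_I$, define

$$f(|I|,\chi_I)=\tfrac12\sum_{q\in I\setminus\{p\}}w(q),$$

and let $f=-\infty$ at all other points.

We first check that $f$ is jump M-concave. It is linear on its domain, so we only need to find $\tau$ that keeps both points on the right of (7) in the domain. Add coloops $d_1,\dots,d_r$ to the matroid and truncate it to rank $r$. Pad each independent set $I$ to a basis $\hat I=I\cup\{d_1,\dots,d_{r-|I|}\}$.

Let $x$ and $y$ be the points of independent sets $I$ and $I'$. An $(x,y)$-increment $\sigma$ corresponds to an element $u\in\hat I\oplus\hat I'$, where a change in the first coordinate corresponds to a padding element. By symmetric basis exchange [4], there is an element $v$ on the other side of $\hat I\oplus\hat I'$ such that $\hat I\oplus\{u,v\}$ and $\hat I'\oplus\{u,v\}$ are both bases. All padding elements of $\hat I\oplus\hat I'$ lie on one side, so $u$ and $v$ correspond to different coordinates. The increment $\tau$ corresponding to $v$ is as required.

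Next, for each edge of $R$, negate the coordinate of one of its ends, aggregate it with the coordinate of the other end, and fix the sum to zero. This forces $I$ to contain both ends of the edge or neither. What remains is a jump M-concave function $g$ of two variables, the size of $I$ and the coordinate of $p$. Its values are

$$g(2j,0)=a_j,\qquad g(2l+1,1)=b_l.$$

We may assume that $a_j$ and $b_l$ are finite. Apply (7) to $x=(2j,0)$, $y=(2l+1,1)$, and $\sigma=(0,1)$. The points $x+\sigma$ and $y$ differ only in the first coordinate, so $\tau$ is forced. If $j<l$ then $\tau=(1,0)$, and

$$a_j+b_l\le g(2j+1,1)+g(2l,0)=b_j+a_l.$$

If $j>l+1$ then $\tau=(-1,0)$, and

$$a_j+b_l\le g(2j-1,1)+g(2l+2,0)=b_{j-1}+a_{l+1}.\qquad\blacksquare$$
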